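\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\eps}{\epsilon_{M}}
\newcommand{\rest}{\mathcal{O}(\epsilon_{M}^{2})}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{\Large\bf On a direct proof of the backward stability of two algorithms
for Chebyshev polynomials of the first kind on $[-1,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoktunowicz, Smoktunowicz and Pawelec proved that computing the Chebyshev
polynomial $T_N(x)$, $x\in[-1,1]$, by the three-term recurrence, or by repeated
doubling when $N=2^p$, is backward stable to first order in the machine
precision. This paper gives a shorter proof, in which the perturbations of the
value and of the argument are written down explicitly. For the recurrence they
come from the subtraction formula for the sine. All the error bounds of these
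authors are recovered, in the same model of arithmetic, with equal or smaller
constants.
\end{abstract}

\section{Introduction}
The Chebyshev polynomials $T_n(x)$ and $U_n(x)$, of the first and second kind,
are the solutions of
\begin{equation}\label{rec}
y_n=2xy_{n-1}-y_{n-2}
\end{equation}
that start from $T_0=1$, $T_1=x$ and from $U_{-1}=0$, $U_0=1$.

Rounding errors in recurrences of this type have long been studied in connection
with Clenshaw's summation method (see \cite{ell68}, \cite{gen69},
\cite{barrio02}, \cite{smok02}). The floating point evaluation of $T_N$ by
(\ref{rec}) is also the subject of \cite{hs18}, and general linear recurrences
are treated in \cite{mez20}. The work closest to ours is that of Smoktunowicz,
Smoktunowicz and Pawelec \cite{ssp13}, who use the following notion of stability.
Here and below $\eps$ is the machine precision.

\begin{definition}\label{def1}
An algorithm for $T_N(x)$ is backward stable with the constant $L=L(N)$ if its
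floating point result can be written as
\begin{equation}\label{stab}
\tilde T_N(x)=(1+\delta_N)\,T_N((1+\Delta_N)x)+\rest
\end{equation}
with $|\delta_N|,|\Delta_N|\le\eps L$.
\end{definition}

They establish this property on $[-1,1]$, with $L$ of order $N^2$, for two
algorithms.

\begin{itemize}
\item {\bf Algorithm I (Three-term recursion)}\\
Put $T_0=1$, $T_1=x$ and $T_n=2xT_{n-1}-T_{n-2}$ for $2\le n\le N$. Return $T_N$.
\item {\bf Algorithm II (Fast)}, for $N=2^p$\\
Put $R_0=x$ and $R_n=2R_{n-1}^2-1$ for $1\le n\le p$. Return $R_p$.
\end{itemize}

The table lists their results \cite[Theorems 3 and 4, Corollary 4.1]{ssp13}
beside those proved here. In it $N\ge2$, $x\in[-1,1]$ is a machine number,
\[
s_N=\frac{1}{\sqrt{N^2+1}},
\]
and $E$ is a forward error bound: $|\tilde T_N(x)-T_N(x)|\le\eps E+\rest$.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|l|c|c|}
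\hline
Alg. & & Range & \cite{ssp13} & This paper\\ \hline
I & $E,L$ & $|x|\le1$ & $3N(N-1)/2$ & $3N(N-1)/2$\\
I & $E$ & $|x|\le s_N$ & $9(N-1)/2$ & $(N+2)/2$\\
I & $E$ & $|x|\le s_N$, $N$ odd & $5(N-1)(N+7)|x|/8$ & $(N-1)(N+6)|x|/2$\\
I & $L$ & $|x|\le s_N$, $N$ even & $9(N-1)/2$ & $(N-1)(N+6)/(2N)$\\
I & $L$ & $|x|\le s_N$, $N$ odd & $5(N-1)(N+7)/(8N)$ & $(N-1)(N+6)/(2N)$\\ \hline
II & $E,L$ & $|x|\le1$ & $N^2$ & $N^2-1$\\ \hline
\end{tabular}
\end{center}

The proof in \cite{ssp13} compares the forward error with
$C_N(x)=|T_N(x)|+|xT_N'(x)|$. This requires three lower bounds for $C_N$,
depending on the parity of $N$ and the size of $x$, and a forward bound to match
each of them. The hardest lower bound uses the location of the zeros of $T_N$ and
$T_N'$, a study of signs, and the Chebyshev differential equation.

Our proof needs no lower bound for $C_N$. The observation behind it is that $T_n$
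and $T_n'/n=U_{n-1}$ are two independent solutions of (\ref{rec}). Variation of
constants therefore writes the error of Algorithm I as a combination of $T_N$ and
$T_N'$, and this is what (\ref{stab}) asks for. One argument then covers all
$N\ge2$ and all $x\in[-1,1]$. It also bounds $|\Delta_N|$ by a quantity of order
$N\eps$ on the whole interval, which \cite{ssp13} does only for $|x|\le s_N$.

Variation of constants is of course classical, and so is the error formula
(\ref{conv}) below. That formula, the resulting bound $E=3N(N-1)/2$, and the
forward estimate for Algorithm II are obtained essentially as in \cite{ssp13}.
What differs is the proof of backward stability and the treatment of small $x$.

Section 2 collects the trigonometric facts that we use. Section 3 contains the
error analysis, first of Algorithm I and then of Algorithm II.

\section{Preliminaries}
Let $x=\cos\theta$ with $0\le\theta\le\pi$. We usually omit the argument $x$.
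Recall that
\[
T_n=\cos n\theta,\qquad U_{n-1}\sin\theta=\sin n\theta,\qquad T_n'=nU_{n-1}.
\]
In particular $|T_n|\le1$. Expanding $\sin(N\theta-(n-1)\theta)$ and dividing by
$\sin\theta$ gives the polynomial identity
\begin{equation}\label{sub}
U_{N-n}=U_{N-1}T_{n-1}-T_NU_{n-2},\qquad 2\le n\le N.
\end{equation}

By induction, $|\sin nt|\le n|\sin t|$ for real $t$. The choices $t=\theta$ and
$t=\pi/2-\theta$ yield
\begin{equation}\label{ineq}
|U_{n-1}|\le n,\qquad |T_n|\le n|x|\ \ (n\mbox{ odd}),\qquad
|\sin n\theta|\le n|x|\ \ (n\mbox{ even}).
\end{equation}

\section{Error analysis}
We adopt the model of arithmetic used in \cite{ssp13}. The input $x$ is a machine
number, multiplication by $2$ is exact, and in step $n$ of either algorithm the
product and the difference carry relative errors $\alpha_n$ and $\beta_n$, where
$|\alpha_n|,|\beta_n|\le\eps<1$. The constants implied by $\rest$ depend on $N$
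only.

Each computed quantity is a polynomial in $x$ and the $\alpha_n,\beta_n$. Hence
$\tilde T_N(x)=T_N+e+\rest$, where $e$ is the part that is linear in the
$\alpha_n,\beta_n$. By Taylor's formula, (\ref{stab}) holds whenever
$\delta_N,\Delta_N=\mathcal{O}(\eps)$ and
\begin{equation}\label{goal}
e=\delta_N\,T_N+\Delta_N\,xT_N'.
\end{equation}
If $|\delta_N|,|\Delta_N|\le\eps L$, then (\ref{goal}) also gives
$|\tilde T_N(x)-T_N(x)|\le\eps L\,C_N(x)+\rest$, the other form in which
stability is stated in \cite{ssp13}.

\subsection{Error analysis of Algorithm I}

\begin{theorem}\label{th1}
Let $N\ge2$, and let $\tilde T_N(x)$ be the result of Algorithm I at a machine
number $x\in[-1,1]$. Then (\ref{stab}) holds with
\begin{equation}\label{back}
|\delta_N|\le\eps\,\frac{3N(N-1)}{2},\qquad
|\Delta_N|\le\eps\,\frac{(N-1)(N+6)}{2N},
\end{equation}
and
\begin{equation}\label{forw}
|\tilde T_N(x)-T_N(x)|\le\eps\,\frac{3N(N-1)}{2}+\rest.
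\end{equation}
\end{theorem}

\begin{proof}
The computed values obey
$\tilde T_n=(2x\tilde T_{n-1}(1+\alpha_n)-\tilde T_{n-2})(1+\beta_n)$.
Their linear parts $e_n$ therefore satisfy $e_0=e_1=0$ and
\begin{equation}\label{lin}
e_n=2xe_{n-1}-e_{n-2}+\xi_n,\qquad \xi_n=2xT_{n-1}\alpha_n+T_n\beta_n.
\end{equation}
Since $U_k$ solves (\ref{rec}) with $U_{-1}=0$ and $U_0=1$, superposition gives
\begin{equation}\label{conv}
e_N=\sum_{n=2}^N U_{N-n}\,\xi_n.
\end{equation}
Substitute (\ref{sub}) and use $U_{N-1}=T_N'/N$. The result is (\ref{goal}) for
$e=e_N$, with
\begin{equation}\label{pert}
\delta_N=-\sum_{n=2}^N U_{n-2}\,\xi_n,\qquad
\Delta_N=\frac1N\sum_{n=2}^N
\Bigl(2T_{n-1}^2\,\alpha_n+\frac{T_{n-1}T_n}{x}\,\beta_n\Bigr).
\end{equation}
One of the indices $n-1$, $n$ is odd, so by (\ref{ineq}) the quotient
$T_{n-1}T_n/x$ is a polynomial of modulus at most $n$ on $[-1,1]$. Thus
\[
|\Delta_N|\le\frac{\eps}{N}\sum_{n=2}^N(n+2)=\eps\,\frac{(N-1)(N+6)}{2N}.
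\]
Finally, $|\xi_n|\le3\eps$ and $|U_{k-1}|\le k$, so both $|e_N|$ and $|\delta_N|$
are at most $3\eps(1+2+\cdots+(N-1))=3\eps N(N-1)/2$.
\end{proof}

As $N+6\le3N^2$, Theorem \ref{th1} says that Algorithm I is backward stable on
$[-1,1]$ with $L=3N(N-1)/2$. The same formulas give the sharper bounds near the
origin.

\begin{theorem}\label{th2}
In the setting of Theorem \ref{th1}, let $|x|\le s_N$. Then the number $\delta_N$
in (\ref{pert}) and the forward error satisfy
\begin{equation}\label{small}
|\delta_N|\le\eps\,\frac{N+2}{2},\qquad
|\tilde T_N(x)-T_N(x)|\le\eps\,\frac{N+2}{2}+\rest.
\end{equation}
If in addition $N$ is odd, then
\begin{equation}\label{odd}
|\tilde T_N(x)-T_N(x)|\le\eps\,\frac{(N-1)(N+6)}{2}\,|x|+\rest.
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{conv}) and (\ref{pert}), both $e_N\sin\theta$ and $-\delta_N\sin\theta$
have the form $\sum_{n=2}^N\xi_n\sin k_n\theta$, where $k_2,\ldots,k_N$ are the
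numbers $1,\ldots,N-1$ in some order. From $2|ab|\le a^2+b^2$ we get
\[
|\xi_n\sin k_n\theta|\le
\eps|x|\bigl(\cos^2(n-1)\theta+\sin^2k_n\theta\bigr)
+\frac{\eps}{2}\bigl(\cos^2n\theta+\sin^2k_n\theta\bigr).
\]
Sum over $n$, pairing the sine and cosine of each angle. The first brackets add
up to $N-1$, and the second ones to $N-2+\sin^2\theta+\cos^2N\theta\le N$.
The condition $|x|\le s_N$ means that $|\cot\theta|\le1/N$, and then
$1/\sin\theta\le1/\sin^2\theta\le1+1/N^2$. Hence
\begin{equation}\label{near}
|e_N|,\ |\delta_N|\le\eps\,\frac{(N-1)|x|+N/2}{\sin\theta}
\le\eps\Bigl(\frac{N-1}{N}+\frac N2+\frac1{2N}\Bigr)\le\eps\,\frac{N+2}{2},
\end{equation}
which proves (\ref{small}).

Now let $N$ and $n$ be odd, $3\le n\le N$. Since $|x|\le s_N\le s_{n-1}$, we may
apply (\ref{near}) to $e_{n-1}$. Also $|\xi_n|\le\eps(n+2)|x|$ by (\ref{ineq}).
So (\ref{lin}) gives
\[
|e_n|\le|e_{n-2}|+\eps(n+1)|x|+\eps(n+2)|x|.
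\]
Starting from $e_1=0$ we obtain $|e_N|\le\eps(4+5+\cdots+(N+2))|x|$, and
(\ref{odd}) follows.
\end{proof}

Since $N(N+2)\le(N-1)(N+6)$ for $N\ge2$, the bounds (\ref{back}) and
(\ref{small}) give backward stability for $|x|\le s_N$ with
$L=(N-1)(N+6)/(2N)$, whatever the parity of $N$.

\subsection{Error analysis of Algorithm II}

\begin{theorem}\label{th3}
Let $N=2^p$ with $p\ge1$, and let $\tilde T_N(x)$ be the result of Algorithm II
at a machine number $x\in[-1,1]$. Then
\[
|\tilde T_N(x)-T_N(x)|\le\eps(N^2-1)+\rest,
\]
and (\ref{stab}) holds with $|\delta_N|,|\Delta_N|\le\eps(N^2-1)$.
\end{theorem}

\begin{proof}
The exact values are $R_n=\cos2^n\theta$, and the computed ones obey
$\tilde R_n=(2\tilde R_{n-1}^2(1+\alpha_n)-1)(1+\beta_n)$. Their linear parts
$d_n$ satisfy $d_0=0$ and
\[
d_n=4R_{n-1}d_{n-1}+2R_{n-1}^2\alpha_n+R_n\beta_n.
\]
Thus $|d_n|\le4|d_{n-1}|+3\eps$, and so $|d_p|\le\eps(4^p-1)=\eps(N^2-1)$.

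Multiply the identity
$1=\cos^2N\theta+\sin^2N\theta=T_N^2+(1-x^2)U_{N-1}T_N'/N$ by $d_p$. This gives
(\ref{goal}) for $e=d_p$, with
\[
\delta_N=d_p\,T_N,\qquad \Delta_N=d_p\,\frac{(1-x^2)U_{N-1}}{Nx}.
\]
As $N$ is even, (\ref{ineq}) shows that
$|(1-x^2)U_{N-1}|=|\sin\theta\,\sin N\theta|\le N|x|$. The last quotient is
therefore a polynomial of modulus at most $1$ on $[-1,1]$, and
$|\delta_N|,|\Delta_N|\le|d_p|$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{barrio02}
R. Barrio, Rounding error bounds for the Clenshaw and Forsythe algorithms for the
evaluation of orthogonal polynomial series, J. Comput. Appl. Math. 138 (2002),
185--204.

\bibitem{ell68}
D. Elliott, Error analysis of an algorithm for summing certain finite series,
J. Austral. Math. Soc. 8 (1968), 213--221.

\bibitem{gen69}
W. M. Gentleman, An error analysis of Goertzel's (Watt's) method for computing
Fourier coefficients, Comput. J. 12 (1969), 160--165.

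\bibitem{hs18}
T. Hrycak and S. Schmutzhard, Evaluation of Chebyshev polynomials by a three-term
recurrence in floating-point arithmetic, BIT 58 (2018). (Cited from memory; the
text was not available for comparison.)

\bibitem{mez20}
M. Mezzarobba, Rounding error analysis of linear recurrences using generating
series, arXiv:2011.00827 (2020).

\bibitem{smok02}
Alicja Smoktunowicz, Backward stability of Clenshaw's algorithm, BIT 42 (2002),
600--610.

\bibitem{ssp13}
Alicja Smoktunowicz, Agata Smoktunowicz and Ewa Pawelec, On the accuracy and
stability of algorithms most commonly used in the evaluation of Chebyshev
polynomials of the first kind, arXiv:1312.5677 (2013).

\end{thebibliography}

\end{document}
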